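# The Smallest Achievable Attenuation in Online Learning Robust Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest disturbance attenuation level that an online controller can achieve on an unknown system. A level $\gamma$ is achievable if the cost over $T$ steps exceeds $\gamma$ times the disturbance energy by at most $o(T)$. Muthirayan and Khargonekar asked for the smallest such level. For unknown systems they bounded it from above, assuming a preview of the disturbance and an accurate parameter estimator. We answer the question exactly in two cases, without either assumption. (i) For any compact family of continuous nonlinear systems with bounded trajectories, under state or output feedback, the smallest level is the worst case, over probability mixtures of the models, of the level of a game that has no unknown parameter. (ii) For compact families of possibly unstable linear systems, under output feedback and with no known bound on the disturbance, we give a frequency-domain formula for the smallest level achievable with bounded signals. For every nominal model and every mixture, either one probing sinusoid or one linear controller must succeed. Above this level the excess cost is $O(1)$, and below it the excess cost cannot be sublinear. For a first-order system with unknown input sign the level is exactly $28/9$, compared with $2$ when the sign is known and $4$ for linear time-invariant control.

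## 1 Introduction

We study the regulation of a dynamical system whose parameter $\theta$ is unknown and whose disturbance $w_t$ is adversarial. For a known linear system, $\mathcal H_\infty$ theory gives the best possible ratio of cost to disturbance energy [3]. Muthirayan and Khargonekar [1] proposed to judge a learning controller by the same ratio, while allowing it a transient. Their metric is

$$R^p_T(\gamma)=\Big(\sum_{t=1}^T c_t(x_t,u_t)-\gamma\sum_{t=1}^T\|w_t\|^2\Big)_+ .$$

They asked how small this quantity can be made, and for which $\gamma$ it can be made sublinear in $T$.

For unknown systems, [1] gives a sufficient level. It assumes previewed disturbances, a convex time-invariant cost, and an estimator of guaranteed accuracy. If the disturbance is not measured, such an estimator need not exist, because the disturbance can imitate a model error indefinitely. The controller then cannot even evaluate the energy against which it is judged. It must meet its target under every explanation of the data at once.

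The standard exact formulation of this requirement is a dynamic game whose state stores the accumulated fit of every model [4, 6, 7]. Explicit solutions are known only for special families. We show that, for the metric of [1], this information state can be eliminated.

### 1.1 Contribution

First we consider nonlinear systems. To a probability measure $\mu$ on the parameter set we associate a game in which the adversary chooses the observations and pays the $\mu$-average of the energies needed to explain them. The measure is fixed and known, so nothing is learned in this game. Theorem 1 states that $\gamma$ is achievable for the unknown system if and only if it is achievable in each of these games:

$$\gamma^*=\sup_\mu\gamma(\mu).$$

The theorem covers output feedback, nonconvex adversarial costs and any finite preview. It implies that learning causes no loss of attenuation when the state is measured and the disturbance is previewed, as in [1]. No estimator, excitation or convexity is needed for this conclusion.

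We then consider linear systems under the usual regularity assumptions of $\mathcal H_\infty$ control. The systems may be unstable, and the controller knows no bound on the disturbance. As is standard in robust adaptive control [13], bounded disturbances must produce bounded signals. Theorem 2 gives

$$\gamma^*=\sup_{\theta_0,\mu}\ \min\{\gamma_{\rm P}(\theta_0,\mu),\ \gamma_{\rm F}(\theta_0,\mu)\}.$$

Here $\gamma_{\rm P}$ is the level above which a sinusoidal probe of the nominal model $\theta_0$ pays for itself under $\mu$. The level $\gamma_{\rm F}$ is the best one attained under $\mu$ by a linear controller that stabilizes $\theta_0$. For every $\gamma>\gamma^*$ we construct a controller with $R_T^p(\gamma)=O(1)$. To our knowledge, neither formula was known.

The results concern deterministic controllers. The constants come from compactness arguments, and we do not claim computational efficiency or a sharp rate at $\gamma=\gamma^*$.

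### 1.2 Notations

We write $a_{1:t}=(a_1,\dots,a_t)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the usual norms of a sequence. Finite sequences are extended by zero. Inequalities between Hermitian matrices refer to the semidefinite order. The set of Borel probability measures on $\Theta$, with the weak topology, is $\mathcal P(\Theta)$, and $\delta_\theta$ is a point mass.

A matrix function $\Pi(\omega)=\sum_k\Pi_ke^{-i\omega k}$ acts on sequences by convolution. It is *real* if its coefficients are real, and *strictly causal* if $\Pi_k=0$ for $k\le0$. For Hermitian $\Pi$ we write $\Pi[v]=\sum_{t,s}v_t^*\Pi_{t-s}v_s$.

## 2 Preliminaries

The system and the controller are

$$x_{t+1}=f(x_t,u_t,w_t;\theta),\qquad y_t=h(x_t,u_t,w_t;\theta),\qquad u_t=\pi_t(y_{1:t-1}). \tag{1}$$

The constant parameter $\theta$ lies in a known compact metric space $\Theta$. State feedback is the case $y_t=x_{t+1}$. We call the sequence $v_t=(u_t,y_t)$ the *record*. The stage deviation is

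$$r_t=c(x_t,u_t)-\gamma\,\mathcal E(x_t,w_t),$$

where the energy $\mathcal E\ge0$ is $\|w\|^2$ unless stated otherwise. The level $\gamma\ge0$ may be a continuous function of $\theta$, so different models can have different targets.

**Assumption 1** (Nonlinear Systems). *The inputs, disturbances and outputs lie in compact metric spaces $\mathcal U,\mathcal W,\mathcal Y$. Each model has a nonempty state set $\mathcal X_\theta$ that is invariant under (1), and $\{(\theta,x):x\in\mathcal X_\theta\}$ is a compact metric space. The functions $f,h,c,\mathcal E$ are continuous.*

For a uniformly BIBO stable family one takes the closure of the reachable pairs $(\theta,x)$. We write $\bar r$ for a bound on $|r_t|$.

Adversarial costs and previews are included by appending the previewed costs and disturbances to the state. The adversary then chooses what enters this buffer, and $c$ and $\mathcal E$ read its first entry. A closed, uniformly bounded, uniformly Lipschitz family of costs is compact, so Assumption 1 is preserved.

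**Assumption 2** (Linear Systems). *The system is*

$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t+Fw_t,$$

*with unconstrained signals and real matrices that are continuous in $\theta$. The cost $c$ is a positive semidefinite quadratic form. For every $\theta$ and every real $\omega$:*

1. *$(A,B)$ is stabilizable and $(C,A)$ is detectable;*
2. *the matrix $Z_\theta(\omega)=\begin{bmatrix}A-e^{i\omega}I&E\\ C&F\end{bmatrix}$ has full row rank;*
3. *$c(x,u)>0$ for every nonzero complex $(x,u)$ with $e^{i\omega}x=Ax+Bu$.*

For example, these conditions hold for any compact family of stabilizable systems $x_{t+1}=Ax_t+Bu_t+w_t$ with state feedback and a positive definite cost.

**Definition 1.** Under Assumption 1, let $R_T(\pi,\theta)$ be the supremum of $\sum_{t\le T}r_t$ over $x_1\in\mathcal X_\theta$ and all disturbances. The level $\gamma$ is *achievable* if one controller $\pi$ satisfies $\limsup_T R_T(\pi,\theta)/T\le0$ for every $\theta$.

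Under Assumption 2, let $R_T(\pi,\theta,b)$ be the supremum of the same sum over $\|x_1\|+\|w\|_\infty\le b$. The level $\gamma$ is *achievable with bounded signals* if one controller has the following two properties for every $\theta$ and every $b$:

- $x_t$ and $u_t$ are bounded, uniformly over $t$ and over these initial states and disturbances;
- $\limsup_T R_T(\pi,\theta,b)/T\le0$.

In both cases the worst case of $R_T^p$ is the positive part of $R_T$.

## 3 Related Works

*Online control.* Attenuation with preview is studied in [1] and, for known linear systems, in [2]. Both give upper bounds. Regret bounds for unknown linear systems with adversarial disturbances [14, 15] rely on identifying the system. Our lower bounds show what is lost when identification is impossible or conflicts with boundedness.

*Minimax adaptive control.* The game formulation goes back to Didinsky and Başar [4]. Bounds on the induced $\ell_2$ gain are given in [5, 6, 10], and Rantzer [6] names an exact formula as a goal. Kjellqvist and Rantzer [7] treat output feedback. We take from this literature the idea of scoring a model by its worst explanation of the record.

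Rantzer's explicit dual controller for a class of single-input systems [8] uses convex combinations of models and separates exploration from exploitation. Ho [9] finds the exact peak gain of a scalar family. These works count the learning transient in the gain. The metric of [1] does not, so our formulas concern a different quantity. Asymptotic $\mathcal H_\infty$ performance of adaptive controllers was considered earlier by Rangan and Poolla [12].

*Techniques.* Reducing many objectives to their mixtures is Blackwell's idea [16]. It was extended to finite-state dynamic games in [17, 18]. The queue in Algorithm 1 is the max-weight device of [19]. Cycling through a finite cover with a growing disturbance budget follows [10, 11]. Lemma 4 is an indefinite, average-cost relative of the theorem that nonlinear control does not improve the $\mathcal H_\infty$ performance of a known linear system [20].

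## 4 Online Learning Robust Controller: Algorithms

### 4.1 Nonlinear Systems

For a record $v$ of length $M$, define

$$G_M(v;\theta)=\max\Big\{\sum_{t=1}^M r_t:\ \text{trajectories of model }\theta\text{ with record }v\Big\}.$$

The initial state ranges over $\mathcal X_\theta$, and the maximum of the empty set is $-\infty$. By compactness, $G_M$ is upper semicontinuous in $(v,\theta)$. The *mixture game* of $\mu\in\mathcal P(\Theta)$ has value and rate

$$V_M(\mu)=\inf_{u_1}\sup_{y_1}\cdots\inf_{u_M}\sup_{y_M}\int G_M(v;\theta)\,d\mu(\theta),\qquad \rho(\mu)=\inf_{M\ge1}\frac{V_M(\mu)}M. \tag{2}$$

The controller switches among finitely many *routines*. A routine is a causal rule for choosing the inputs during a block of time, together with a rule for ending the block. A finished block receives a *score*, which is a continuous function $g$ on $\Theta$ computed from the observations in that block. Let $\mathcal G_i$ be the set of scores that routine $i$ can receive. For nonlinear systems, the routines are nearly optimal strategies in games of the form (2).

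**Algorithm 1** (Scheduling by Mixtures)

*Input:* finitely many routines, points $\theta_1,\dots,\theta_N\in\Theta$, and $\delta>0$.

1. Set $q=0\in\mathbb R^N$.
2. Let $\nu$ be the probability measure with weights proportional to $q_n$ at the points $\theta_n$. If $q=0$, use equal weights.
3. Run a routine $i$ that minimizes $\sup_{g\in\mathcal G_i}\int g\,d\nu$.
4. When its block ends with score $g$, set $q_n\leftarrow(q_n+g(\theta_n)+\delta)_+$ for each $n$. Return to step 2.

#### 4.1.1 Discussion

The measure $\nu$ is not an estimate of $\theta$. It weights each model by how far the controller has fallen behind its target under that model.

With state feedback, a common state space and constant $\gamma$, the game (2) reduces to dynamic programming on the original state space. Let

$$d_\theta(x,u,x')=\min\{\|w\|^2:\ w\in\mathcal W,\ f(x,u,w;\theta)=x'\},$$

which is $+\infty$ if there is no such $w$. Put $W_0=0$ and

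$$W_{k+1}(x)=\inf_u\sup_{x'}\Big\{c(x,u)-\gamma\int d_\theta(x,u,x')\,d\mu+W_k(x')\Big\}.$$

Only the first state is unobserved, so $\sup_xW_M(x)\le V_M(\mu)\le\bar r+\sup_xW_{M-1}(x)$.

### 4.2 Linear Systems with Unknown Disturbance Bound

For each nominal model $\theta_0$, choose $K,L$ so that $A+BK$ and $A-LC$ are Schur stable. Using the matrices of $\theta_0$ and starting from $\hat x=0$, set

$$u_t=K\hat x_t+a_t,\qquad y_t=C\hat x_t+Du_t+e_t,\qquad \hat x_{t+1}=A\hat x_t+Bu_t+Le_t. \tag{3}$$

These are the usual Youla coordinates [22]. The controller chooses $a_t$ and then observes the innovation $e_t$. The map from $\zeta=(a,e)$ to $v=(u,y)$ is a stable causal filter $Y$ with a stable causal inverse.

For each $\theta_0$, Lemma 3 below provides an instance of Algorithm 1 that maps $e$ to $a$. It is designed for $\|e_t\|\le1$. Each of its routines is either a sinusoidal probe or a linear feedback. The following supervisor finds a suitable nominal model and signal scale.

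**Algorithm 2** (Unknown Linear System)

*Input:* a finite list of nominal models and a factor $\Lambda\ge3$.

1. Set $s=0$ and select the first nominal model.
2. Begin an epoch by resetting the observer (3) and the rule of Lemma 3 for this model.
3. At each step, give the rule the past values of $e/s$ in this epoch. Let $a_t$ be $s$ times its output, with $a_t=0$ if $s=0$. Apply $u_t=K\hat x_t+a_t$.
4. At the first step with $\|e_t\|>s$, set $s\leftarrow\Lambda\|e_t\|$. Select the next model in cyclic order and return to step 2.

## 5 Analysis and Results

All proofs not given here are in the appendices.

### 5.1 Analysis for Nonlinear Systems

The first lemma is used in both cases. It turns a separate routine for each mixture into one controller for all models.

**Lemma 1.** *Suppose that each $\mu\in\mathcal P(\Theta)$ has a routine whose score set $\mathcal G_\mu$ is nonempty, bounded and equicontinuous, with*

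$$\sup_{g\in\mathcal G_\mu}\int g\,d\mu<0.$$

*Then Algorithm 1, with finitely many of these routines and suitable $\theta_1,\dots,\theta_N,\delta$, produces scores with $\sum_{j=1}^kg_j(\theta)\le\kappa$. The constant $\kappa$ does not depend on $k$, $\theta$ or the observations.*

**Theorem 1.** *Under Assumption 1, let $\rho^*=\sup_\mu\rho(\mu)$.*

*(a) Every controller satisfies $\sup_\theta\limsup_T R_T(\pi,\theta)/T\ge\rho^*$.*

*(b) Some controller satisfies $\limsup_T\sup_\theta R_T(\pi,\theta)/T\le\rho^*$.*

*Hence $\gamma$ is achievable if and only if $\rho(\mu)\le0$ for every $\mu$. If $\gamma(\mu)$ is the infimum of the constant levels for which $\rho(\mu)\le0$, then the smallest achievable constant level is*

$$\gamma^*=\sup_{\mu\in\mathcal P(\Theta)}\gamma(\mu).$$

*It is attained whenever it is finite.*

Point masses give the levels of the known systems. The price of learning is therefore the amount by which a mixture can be harder than every single model. There are two important situations in which it vanishes.

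**Corollary 1.** *Suppose Assumption 1 holds, the state is measured, and $\gamma$ is achievable for each model separately. Then $\gamma$ is achievable for the unknown system in each of the following cases.*

*(i) The energy $\mathcal E$ is a function of the measured state. This holds when the disturbance is previewed.*

*(ii) The level $\gamma$ is constant, the models share one state space, $\Theta$ and $\mathcal W$ are convex subsets of Euclidean spaces, and $f$ is affine in $(w,\theta)$.*

Case (i) is the information pattern of [1, Theorem 2]. Case (ii) needs no preview, and the dependence on $(x,u)$ can be any continuous nonlinearity.

In general the price is unbounded. Take $\Theta=\mathcal U=\{1,\dots,N\}$, $w_t\in[0,1]$, $c=x^2$, and $x_{t+1}=\mathbf 1\{u_t\ne\theta\}+w_t$ with state feedback. Each known model has level $1$. Under the uniform mixture, the observation $x_{t+1}=1$ costs the adversary energy $1/N$, so $\gamma^*\ge N$. Under any mixture, playing its heaviest atom makes the average energy at least $x_{t+1}^2/N$. Thus $\gamma^*=N$.

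### 5.2 Analysis for Linear Systems

Assumption 2 is in force throughout this section. A *motion* of model $\theta$ at frequency $\omega$ is a complex vector $(x,w,u,y)$ satisfying

$$e^{i\omega}x=Ax+Bu+Ew,\qquad y=Cx+Du+Fw.$$

Its record is $v=(u,y)$. Motions that are hidden from the controller lead to a first condition.

**(H)** Every nonzero motion with $v=0$, of any model, satisfies $c(x,0)<\gamma\|w\|^2$.

Under (H), define Hermitian matrices by

$$v^*\Pi_\theta(\omega)v=\max\{c(x,u)-\gamma\|w\|^2:\ \text{motions of }\theta\text{ at }\omega\text{ with record }v\},$$

and let $\Pi_\mu=\int\Pi_\theta\,d\mu$. The next lemma shows that $\Pi_\theta$ plays the role of $G_M$.

**Lemma 2.** *Suppose (H) holds. The constants below do not depend on $T$ or $\theta$.*

*(i) A trajectory of $\theta$ on $[1,T]$, with record $v$ and with $x,u,w$ bounded by $\beta$, satisfies $\sum_{t\le T}r_t\le\Pi_\theta[v]+O(\beta^2)$.*

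*(ii) Every real sequence $v_{1:T}$ is the record of a trajectory of $\theta$ with*

$$\|x_1\|+\|w\|_\infty=O(\|v\|_\infty),\qquad \sum_{t\le T}r_t\ge\Pi_\theta[v]-O(\|v\|_\infty^2).$$

Given a nominal model $\theta_0$, put $\Psi_\theta=Y^*\Pi_\theta Y$ and $\Psi_\mu=Y^*\Pi_\mu Y$. Let $\Psi_\mu^{aa}$ be the diagonal block that corresponds to $a$. We consider two conditions on the pair $(\theta_0,\mu)$.

**(P)** *Probing.* At some frequency, $\Psi_\mu^{aa}(\omega)$ has a negative eigenvalue.

**(F)** *Feedback.* Some real, strictly causal, finite impulse response filter $Q$ satisfies

$$\begin{bmatrix}Q(\omega)\\ I\end{bmatrix}^*\Psi_\mu(\omega)\begin{bmatrix}Q(\omega)\\ I\end{bmatrix}<0\qquad\text{for all }\omega.$$

Condition (P) says that $v^*\Pi_\mu v<0$ for the record of some disturbance-free motion of $\theta_0$. Condition (F) says that $\Pi_\mu$ is negative on the graph of the controller $a=Qe$, which stabilizes $\theta_0$. When (P) fails, (F) is a convex feasibility problem in $Q$.

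We say that $\gamma$ *passes the test* if (H) holds and every pair $(\theta_0,\mu)$ satisfies (P) or (F). The next lemma shows that these two kinds of action suffice.

**Lemma 3.** *Suppose $\gamma$ passes the test, and fix $\theta_0$. There are a strictly causal rule $e\mapsto a$ and a constant $\kappa_0$ with the following property. For every $T\ge0$, if $\|e_t\|\le1$ for $t\le T$, then $\|a_t\|\le\kappa_0$ for $t\le T+1$ and $\Psi_\theta[\zeta_{1:T}]\le\kappa_0$ for all $\theta$.*

Conversely, if probing does not pay, then a successful nonlinear rule can be replaced by a linear one.

**Lemma 4.** *Suppose (H) holds and (P) fails for $(\theta_0,\mu)$. Suppose there are $\eta>0$ and a strictly causal map $e\mapsto a$ such that, for each $\beta$ and uniformly over $\|e\|_\infty\le\beta$, the sequence $a$ is bounded and*

$$(\Psi_\mu+2\eta I)[\zeta_{1:T}]\le o(T).$$

*Then (F) holds for $(\theta_0,\mu)$.*

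**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) If $\gamma$ passes the test, then a suitable instance of Algorithm 2 has a constant $\kappa$ such that*

$$\|x_T\|+\|u_T\|\le\kappa b,\qquad \sum_{t=1}^Tc(x_t,u_t)\le\gamma\sum_{t=1}^T\|w_t\|^2+\kappa b^2$$

*for all $T$, $\theta$, $x_1$ and bounded $w$, where $b=\|x_1\|+\|w\|_\infty$.*

*(b) If $\gamma$ is achievable with bounded signals, then $\gamma+\epsilon$ passes the test for every $\epsilon>0$.*

*Let $\gamma_{\rm P}(\theta_0,\mu)$ be the infimum of the constant levels that satisfy (H) and (P), and define $\gamma_{\rm F}(\theta_0,\mu)$ in the same way with (F). Then the infimum of the constant levels achievable with bounded signals is*

$$\gamma^*=\sup_{\theta_0\in\Theta}\ \sup_{\mu\in\mathcal P(\Theta)}\ \min\{\gamma_{\rm P}(\theta_0,\mu),\gamma_{\rm F}(\theta_0,\mu)\}. \tag{4}$$

If $\Theta$ is a single point, then (P) never holds and (4) is the square of the optimal $\mathcal H_\infty$ norm. For state feedback and $x_{t+1}=Ax_t+Bu_t+w_t$, condition (H) is vacuous. For constant $\gamma$ we then have, with $x=e^{-i\omega}y$,

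$$v^*\Pi_\mu v=c(x,u)-\gamma\int\|e^{i\omega}x-Ax-Bu\|^2d\mu .$$

So in this case only the first two moments of $(A,B)$ under $\mu$ enter (4).

**Corollary 2.** *Consider $x_{t+1}=\tfrac12x_t+\tfrac\theta2u_t+w_t$ with $\theta\in\{-1,1\}$, state feedback and $c=x^2+u^2$. Then $\gamma^*=28/9$. The level of either known model is $2$, and the best level of a linear time-invariant controller for both models is $4$.*

*Proof.* By symmetry, take $\theta_0=1$. If $\mu$ has mean $p$, the average energy is

$$\bar{\mathcal E}=\big|(e^{i\omega}-\tfrac12)x-\tfrac p2u\big|^2+\tfrac{1-p^2}4|u|^2 .$$

On disturbance-free motions of $\theta_0$ we have $\bar{\mathcal E}=\frac{1-p}2|u|^2$ and $|x|\ge|u|/3$, with equality at $\omega=\pi$. Hence $\gamma_{\rm P}=\frac{20}{9(1-p)}$, which is below $20/9$ when $p<0$.

Now let $p\ge0$. At $\omega=0$, every $(x,u)$ satisfies $\bar{\mathcal E}\le\frac{1+p}4c$. The feedback $u=-x$, given by $K=-1$, $L=1$, $Q=0$, satisfies $\bar{\mathcal E}\ge\frac{1+p}4c$ at every frequency. Hence $\gamma_{\rm F}=\frac4{1+p}$.

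The two curves cross at $p=2/7$, where both equal $28/9$. The known model is the case $p=1$. A linear time-invariant controller that achieves $\gamma$ for both models also achieves it for their average $p=0$. At $\omega=0$ this forces $\gamma\ge4$, and $u=0$ attains $4$. $\blacksquare$

If a bound on $w$ were known in this example, one large input would reveal $\theta$. Without such a bound, any bounded probe can be explained by the other model and a bounded disturbance. So even for two stable first-order models, no deterministic adaptive controller that keeps its signals bounded is asymptotically $\mathcal H_\infty$-optimal.

## References

[1] D. Muthirayan and P. P. Khargonekar. Online learning robust control of nonlinear dynamical systems. arXiv:2106.04092, 2021.

[2] D. Muthirayan, D. Kalathil and P. P. Khargonekar. Online robust control of linear dynamical systems with limited prediction. arXiv:2111.15063.

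[3] J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis. State-space solutions to standard $\mathcal H_2$ and $\mathcal H_\infty$ control problems. *IEEE Trans. Automatic Control*, 1989.

[4] G. Didinsky and T. Başar. Minimax adaptive control of uncertain plants. *IEEE CDC*, 1994.

[5] G. Vinnicombe. Examples and counterexamples in finite $\ell_2$-gain adaptive control. *MTNS*, 2004.

[6] A. Rantzer. Minimax adaptive control for a finite set of linear systems. *L4DC*, 2021.

[7] O. Kjellqvist and A. Rantzer. Output feedback minimax adaptive control. arXiv:2409.04115, 2024.

[8] A. Rantzer. Minimax optimal dual control: the single input case. arXiv:2604.18550, 2026.

[9] D. Ho. Consistent model chasing is minimax optimal. arXiv:2608.13651, 2026.

[10] X. Chen, U. Ghai, E. Hazan and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732.

[11] S. J. Cusumano and K. Poolla. Adaptive control of uncertain systems: a new approach. *American Control Conference*, 1988.

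[12] S. Rangan and K. Poolla. Asymptotic performance in adaptive $\mathcal H_\infty$ control. *IEEE CDC*, 1996.

[13] P. A. Ioannou and J. Sun. *Robust Adaptive Control*. Prentice Hall, 1996.

[14] E. Hazan, S. Kakade and K. Singh. The nonstochastic control problem. *ALT*, 2020.

[15] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. *NeurIPS*, 2020.

[16] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[17] N. Shimkin and A. Shwartz. Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automatic Control*, 1993.

[18] K. Chatterjee and Y. Velner. Hyperplane separation technique for multidimensional mean-payoff games. *CONCUR*, 2013.

[19] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 1992.

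[20] P. P. Khargonekar and K. Poolla. Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers. *Systems & Control Letters*, 1986.

[21] K. Clancey and I. Gohberg. *Factorization of Matrix Functions and Singular Integral Operators*. Birkhäuser, 1981.

[22] K. Zhou, J. C. Doyle and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

## Appendix A: Proof of Lemma 1

Let $\phi_\mu(\nu)=\sup_{g\in\mathcal G_\mu}\int g\,d\nu$. By the Arzelà–Ascoli theorem, $\mathcal G_\mu$ is totally bounded in the uniform norm, so $\phi_\mu$ is continuous. The open sets $\{\phi_\mu<0\}$ cover the compact space $\mathcal P(\Theta)$. Hence there are $\mu_1,\dots,\mu_J$ and $\delta>0$ such that

$$\min_i\phi_{\mu_i}(\nu)\le-2\delta\qquad\text{for all }\nu.$$

Use these $J$ routines. Their scores are equicontinuous and bounded in absolute value by some $\bar g$. Choose $\theta_1,\dots,\theta_N$ so that every $\theta$ has an index $n$ with $|g(\theta)-g(\theta_n)|\le\delta$ for all these scores.

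Step 3 of the algorithm ensures $\sum_nq_n(g(\theta_n)+\delta)\le-\delta\sum_nq_n$. The updated queue $q^+$ therefore satisfies

$$\|q^+\|^2\le\|q\|^2-2\delta\|q\|+N(\bar g+\delta)^2 .$$

So $\|q\|$ does not increase while it exceeds $N(\bar g+\delta)^2/(2\delta)$. It never increases by more than $\sqrt N(\bar g+\delta)$ in one update. It is thus bounded by a constant $\kappa$. After $k$ blocks,

$$\sum_{j\le k}g_j(\theta)\le\sum_{j\le k}\big(g_j(\theta_n)+\delta\big)\le q_n\le\kappa.\qquad\blacksquare$$

## Appendix B: Proofs of Theorem 1 and Corollary 1

We have $\rho(\mu)\le\bar r$ for all $\mu$. Also $\rho(\delta_\theta)\ge-\bar r$, because the adversary can follow an actual trajectory of $\theta$. So $\rho^*$ is finite.

**Part (a).** Fix $\pi$, and fix $\mu$ with $\rho(\mu)>-\infty$. By (2), for each $T$ there is a record $v^T$ whose inputs obey $\pi$ and for which

$$\int G_T(v^T;\theta)\,d\mu\ge T\rho(\mu)-1.$$

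Since $G_T/T\le\bar r$, the reverse Fatou lemma gives a $\theta$ with $\limsup_TG_T(v^T;\theta)/T\ge\rho(\mu)$. Every trajectory with record $v^T$ is a closed-loop trajectory of $\pi$. Hence $R_T(\pi,\theta)\ge G_T(v^T;\theta)$, which proves (a).

**Part (b).** Fix $\epsilon>0$. Given $\mu$, choose $M$ with $V_M(\mu)<(\rho^*+\epsilon)M$. On the compact metric space of pairs $z=(v,\theta)$, define

$$G^k(z)=\max_{z'}\big\{\max(G_M(z'),-k)-k\,\mathrm{dist}(z,z')\big\}.$$

These functions are continuous, and by upper semicontinuity they decrease to $G_M$. By monotone convergence, the continuous functions $\int G^kd\mu$ decrease to $\int G_M\,d\mu$.

A decreasing limit of continuous functions commutes with both the infimum and the supremum over a compact set. Both operations preserve continuity in the remaining variables. Apply this to each of the $2M$ operations in (2), starting from the innermost. It follows that, for some $k$, the game with $G^k$ in place of $G_M$ has value below $(\rho^*+\epsilon)M$.

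Let the routine of $\mu$ be an optimal strategy in this game, with score

$$g(\theta)=G^k(v;\theta)-(\rho^*+\epsilon)M.$$

Since $G^k$ is uniformly continuous, the hypotheses of Lemma 1 hold.

Each block of the true trajectory starts in $\mathcal X_\theta$. Its deviation is therefore at most $g(\theta)+(\rho^*+\epsilon)M$, where $M$ is its length. The block lengths are bounded, so an unfinished block contributes at most a constant. Lemma 1 now gives a controller with

$$R_T\le(\rho^*+\epsilon)T+\kappa_\epsilon\qquad\text{for all }T\text{ and }\theta,$$

where $\kappa_\epsilon\ge0$.

For $j=1,2,\dots$, run the controller for $\epsilon=1/j$ during a phase of length $T_j\ge j\big(1+\sum_{l\le j+1}\kappa_{1/l}\big)$. At a time $T$ in phase $j+1$, the accumulated constants are at most $T/j$. The terms involving $\epsilon$ sum to $o(T)$. This proves (b).

For constant $\gamma$, the rate $\rho(\mu)$ is either identically $-\infty$ or nonincreasing and Lipschitz in $\gamma$, because $\mathcal E$ is bounded. So $\rho(\mu)\le0$ exactly when $\gamma\ge\gamma(\mu)$. This gives the formula and its attainment. $\blacksquare$

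**Corollary 1.** By hypothesis, $V_M(\delta_\theta)\le o(M)$ for every $\theta$.

(i) Suppose $\int G_M(v;\theta)\,d\mu>-\infty$. The models that can produce $v$ form a closed set of full measure, which therefore contains the support of $\mu$. For these models, the costs and energies at times $2,\dots,M$ are determined by $v$. Let $\theta_0$ minimize $\gamma(\theta)$ over the support. Then

$$\int G_M(v;\theta)\,d\mu\le G_M(v;\theta_0)+2\bar r.$$

Hence $V_M(\mu)\le V_M(\delta_{\theta_0})+2\bar r$.

(ii) The function $\theta\mapsto d_\theta(x,u,x')$ is convex and lower semicontinuous. Let $\bar\theta$ be the mean of $\mu$. Jensen's inequality at times $2,\dots,M$ gives

$$\int G_M(v;\theta)\,d\mu\le\bar r+G_{M-1}(v_{2:M};\bar\theta).$$

Hence $V_M(\mu)\le\bar r+V_{M-1}(\delta_{\bar\theta})$.

In both cases $\rho(\mu)\le0$, and Theorem 1 applies. $\blacksquare$

## Appendix C: Boundary Estimates and Proof of Lemma 2

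The definition of $\Pi_\theta$ maximizes a quadratic function of $(x,w)$ under a linear constraint with matrix $Z_\theta$. This matrix has full row rank, and by (H) the quadratic part is negative definite on its kernel. The Lagrange system is therefore invertible for all $(\theta,\omega)$, and the maximizer has the form $(x,w)=S_\theta(\omega)v$.

It follows that $S_\theta$, $\Pi_\theta$ and the right inverse $Z_\theta^\dagger=Z_\theta^*(Z_\theta Z_\theta^*)^{-1}$ are real and smooth in $\omega$. All their $\omega$-derivatives are jointly continuous in $(\theta,\omega)$. So their coefficients decay faster than any power, uniformly in $\theta$. For a fixed nominal model, the same holds for $\Psi_\theta$.

We use three estimates. The first two hold for both $\Pi$ and $\Psi$. Summability of the coefficients gives

$$|\Pi[v+d]-\Pi[v]|=O\big(\|d\|_1(\|v\|_\infty+\|d\|_1)\big). \tag{5}$$

If the sequences $v^j$ are supported on disjoint intervals, then

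$$\Pi\Big[\sum_jv^j\Big]\le\sum_j\big(\Pi[v^j]+\kappa_\Pi\|v^j\|_\infty^2\big),\qquad \kappa_\Pi=\sup_\theta\sum_k|k|\,\|\Pi_{\theta,k}\|. \tag{6}$$

To see this, bound each cross term by $\|\Pi_{t-s}\|(\|v_t\|^2+\|v_s\|^2)/2$. For each lag $k$, at most $|k|$ points $t$ of an interval have $t-k$ outside it.

Finally, let $v$ and $\zeta$ be related by (3) on an interval at whose start $\hat x=0$, and let both vanish outside it. Then $Y\zeta-v$ is a free response of a stable filter, with $\ell_1$ norm $O(\|\zeta\|_\infty)$. Since $\Psi_\theta[\zeta]=\Pi_\theta[Y\zeta]$, (5) gives

$$|\Pi_\theta[v]-\Psi_\theta[\zeta]|=O(\|\zeta\|_\infty^2). \tag{7}$$

**Lemma 2(i).** Extend the trajectory by zero. The system equations then fail only at $t=0$ and $t=T$, by amounts $O(\beta)$. Applying $Z_\theta^\dagger$ to these defects gives a correction of $(x,w)$ with $\ell_1$ norm $O(\beta)$. The corrected sequence is a square-summable solution on $\mathbb Z$ with record $v$. By Parseval's identity its total deviation is at most $\Pi_\theta[v]$. The correction changes the total deviation by $O(\beta^2)$.

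**Lemma 2(ii).** Take $(x,w)=S_\theta v$. This is a solution on $\mathbb Z$ with record $v$, bounded by $O(\|v\|_\infty)$, whose total deviation equals $\Pi_\theta[v]$. At distance $k$ outside $[1,T]$ its size is $O(k^{-2}\|v\|_\infty)$. Restricting it to $[1,T]$ changes the deviation by $O(\|v\|_\infty^2)$. $\blacksquare$

## Appendix D: Proof of Lemma 3

Give a block with signal $\zeta=(a,e)$, where $\|e\|_\infty\le1$, the score

$$g(\theta)=\Psi_\theta[\zeta]+\kappa_\Psi\|\zeta\|_\infty^2.$$

For each $\mu$ we construct a routine with $\int g\,d\mu\le-1$.

*Suppose (P) holds.* Choose $\omega$ and $\alpha$ with $\alpha^*\Psi_\mu^{aa}(\omega)\alpha<0$. On the sequence $\alpha e^{i\omega t}$, $1\le t\le\tau$, the form $\Psi_\mu^{aa}$ has value $\tau\,\alpha^*\Psi_\mu^{aa}(\omega)\alpha+O(1)$. This is the sum of its values on the real and imaginary parts. For large $\tau$, one of those parts, say $a^0$, therefore satisfies

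$$\Psi_\mu[(a^0,0)]+\kappa_\Psi\|a^0\|_\infty^2=-\delta_0<0.$$

The routine applies $a=\lambda a^0$ for $\tau$ steps. Uniformly in $e$, we have $\int g\,d\mu\le-\delta_0\lambda^2+O(\lambda)$ as $\lambda\to\infty$. Fix $\lambda$ so that this is at most $-1$.

*Suppose (F) holds.* The matrix in (F) is then at most $-\delta_0I$ for some $\delta_0>0$. The routine applies $a=Qe$ with the filter initially at rest. It stops as soon as the sum of $\|e_t\|^2$ over the block reaches a threshold $\lambda$.

Independently of $\lambda$, we have $\|\zeta\|_\infty=O(1)$, and $\zeta$ differs from $(Qe,e)$ by a tail of $\ell_1$ norm $O(1)$. By (5), $\int g\,d\mu\le-\delta_0\lambda+O(1)$. Again fix $\lambda$ so that this is at most $-1$.

For either routine, $\|\zeta\|_2$ is bounded on every block, whether or not the block finishes. The map $\theta\mapsto\Psi_\theta$ is continuous in the uniform norm. So the scores are bounded and equicontinuous, and Lemma 1 applies.

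Only finitely many routines are used, so $a$ is bounded. By (6), $\Psi_\theta[\zeta_{1:T}]$ is at most the sum of the scores of the finished blocks plus a bounded term for the current block. $\blacksquare$

## Appendix E: Proof of Lemma 4

Let $\mathcal Q$ be the space of strictly causal filters with absolutely summable complex coefficients. For $k=0,1,2$, write

$$J_Q^k=\begin{bmatrix}Q\\ I\end{bmatrix}^*(\Psi_\mu+k\eta I)\begin{bmatrix}Q\\ I\end{bmatrix}.$$

Since (P) fails, $\Psi_\mu^{aa}\ge0$. Hence $J_Q^0$ is convex in $Q$ for the semidefinite order.

Suppose some $Q\in\mathcal Q$ has $J_Q^0<0$ at all frequencies. Then so does the filter with conjugated coefficients, because $\Psi_\mu$ is real. So does the average of the two, and so does a sufficiently long truncation of this average. This gives (F). We therefore assume that no such $Q$ exists and derive a contradiction.

**Step 1: a spectrum that defeats every linear filter.** In the real Banach space of continuous Hermitian matrix functions on the circle, consider the convex set

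$$\{J:\ J\ge J_Q^0\text{ for some }Q\in\mathcal Q\}.$$

It is disjoint from the open cone of everywhere negative definite functions. The Hahn–Banach and Riesz theorems give a positive semidefinite matrix measure $\Phi_0$ of total trace one such that

$$\int\operatorname{tr}(J_Q^0\,d\Phi_0)\ge0\qquad\text{for all }Q\in\mathcal Q.$$

The measure $\overline{\Phi_0(-d\omega)}$ has the same property. By averaging, we may assume that it equals $\Phi_0$.

For all sufficiently small $|s|$ we have $\Psi_\mu(\omega+s)+\eta I\ge\Psi_\mu(\omega)$ at every $\omega$. Also $Q(\cdot+s)\in\mathcal Q$. Hence

$$\int\operatorname{tr}\big(J_Q^1(\omega+s)\,d\Phi_0(\omega)\big)\ge0.$$

Average over $s$ with a smooth even probability density of small support. This gives a smooth real function $\Phi_1\ge0$ with

$$\int\operatorname{tr}\Phi_1\,\frac{d\omega}{2\pi}=1,\qquad \int\operatorname{tr}(J_Q^1\Phi_1)\,\frac{d\omega}{2\pi}\ge0\quad\text{for all }Q\in\mathcal Q.$$

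Since $\Psi_\mu^{aa}+\eta I\ge\eta I$, the trace of $J_Q^1$ is bounded below independently of $Q$ and $\omega$. Moreover, $J_Q^2\ge J_Q^1+\eta I$. For small $\delta>0$, the positive definite function $\Phi=\Phi_1+\delta I$ therefore satisfies

$$\int\operatorname{tr}(J_Q^2\Phi)\,\frac{d\omega}{2\pi}\ge\frac\eta2\qquad\text{for all }Q\in\mathcal Q. \tag{8}$$

**Step 2: a bounded signal with this spectrum.** We use the following factorization theorem [21]. An everywhere positive definite matrix function with absolutely summable coefficients equals $HH^*$, where $H$ and $H^{-1}$ are causal and have absolutely summable coefficients. The factor is unique if its leading coefficient is required to be positive definite.

Write $\Phi=HH^*$ in this way. Uniqueness shows that $H$ is real. Let $\xi_1,\dots,\xi_T$ be vectors whose entries are independent uniform signs, and put $e=H\xi$. Then $\|e\|_\infty\le\beta$ for some $\beta$ independent of $T$.

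**Step 3: the signal defeats the nonlinear map.** Let $a$ be the response to $e$, truncated to $[1,T]$. Define the sequences

$$\alpha^{s,k}=\mathbb E[\xi_{s,k}\,a],\qquad h^{s,k}=\mathbb E[\xi_{s,k}\,e],\qquad a^\perp=a-\sum_{s,k}\xi_{s,k}\alpha^{s,k}.$$

Then $e=\sum_{s,k}\xi_{s,k}h^{s,k}$, and $a^\perp$ is uncorrelated with every $\xi_{s,k}$. With $\Xi=\Psi_\mu+2\eta I$, it follows that

$$\mathbb E\,\Xi[(a,e)]=\sum_{s=1}^T\sum_k\Xi[(\alpha^{s,k},h^{s,k})]+\mathbb E\,\Xi[(a^\perp,0)].$$

The last term is nonnegative.

By strict causality, $\alpha^{s,k}$ vanishes at times $t\le s$. Shift time back by $s$. The sequences $\alpha^{s,k}$ then form the columns of a strictly causal filter $\alpha^s$, and the sequences $h^{s,k}$ form the columns of $H$. The sum over $k$ is thus the left side of (8) for $Q=\alpha^sH^{-1}\in\mathcal Q$. Hence

$$\mathbb E\,\Xi[(a,e)]\ge\eta T/2.$$

The expected energy of $e$ after time $T$ is $\sum_{s\le T}\sum_{j>T-s}\operatorname{tr}(H_jH_j^\top)=o(T)$. The total energy of $(a,e)$ is $O(T)$. By the Cauchy–Schwarz inequality, removing the tail of $e$ changes the expectation by $o(T)$. So $\mathbb E\,\Xi[\zeta_{1:T}]\ge\eta T/2-o(T)$, which contradicts the hypothesis. $\blacksquare$

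## Appendix F: Proof of Theorem 2

### Part (a)

**Step 1: estimates within an epoch.** For any matrix $L$, every trajectory satisfies

$$x_{t+1}=(A-LC)x_t+(B-LD)u_t+Ly_t+(E-LF)w_t .$$

A stabilizing $L$ and its quadratic Lyapunov function remain valid in a neighbourhood of a given model. By compactness, one constant $\kappa_1$ gives, for all $\theta$,

$$\|x_t\|\le\kappa_1\big(b+\max_{k<t}\|v_k\|\big). \tag{9}$$

Consider an epoch with nominal model $\theta_0$ and scale $s$. By Lemma 3 and the stability of $Y$, there is $\ell=\ell(\theta_0)\ge1$ such that

$$\|a_t\|+\|u_t\|+\|y_t-e_t\|\le(\ell-1)s$$

at every step of the epoch, including the last. Hence

$$\max\{\|v_t\|,\|\zeta_t\|\}\le\ell\max\{s,\|e_t\|\}. \tag{10}$$

Suppose that all records before the epoch are bounded by some $\sigma\le s$. Let the subscript $0$ denote nominal matrices, and let $\Delta(\theta,\theta_0)$ be the sum of the norms of $A-A_0$, $B-B_0$, $C-C_0$ and $D-D_0$. The error $\tilde x=x-\hat x$ obeys

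$$\tilde x_{t+1}=(A_0-LC_0)\tilde x_t+d_t^1-Ld_t^2,\qquad e_t=C_0\tilde x_t+d_t^2,$$

where

$$d^1=(A-A_0)x+(B-B_0)u+Ew,\qquad d^2=(C-C_0)x+(D-D_0)u+Fw.$$

By (9), the initial error is at most $\kappa_1(b+\sigma)$, and $\|x_t\|\le\kappa_1(b+\ell s)$ throughout the epoch. Since $A_0-LC_0$ is stable, every step of the epoch satisfies

$$\|e_t\|\le\kappa_2(\theta_0)\big(b+\sigma+\Delta(\theta,\theta_0)s\big). \tag{11}$$

Here $\kappa_2(\theta_0)\ge1$ depends only on the family and on the design for $\theta_0$.

**Step 2: choice of the list and of $\Lambda$.** Choose finitely many nominal models whose neighbourhoods

$$\{\theta:\ \Delta(\theta,\theta_0)<1/(3\kappa_2(\theta_0))\}$$

cover $\Theta$. Let $\bar\ell$ and $\bar\kappa$ be the largest values of $\ell$ and $\kappa_2$ on this list, and set $\Lambda=3\bar\kappa\bar\ell$.

The successive scales satisfy $s_{j+1}\ge3s_j$. By (10), all records before epoch $j$ are bounded by $\sigma=s_j/(3\bar\kappa)$. So (11) has two consequences.

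- Every finished epoch has $s_{j+1}=O(b+s_j)$.
- An epoch never finishes if $s_j\ge3\bar\kappa b$ and the neighbourhood of its nominal model contains the true $\theta$.

The first scale that reaches $3\bar\kappa b$, if there is one, is thus $O(b)$. After that, less than one full cycle of epochs can finish. Hence all scales are $O(b)$, and their geometric growth gives $\sum_js_j^2=O(b^2)$. By (9) and (10), the signals $x$ and $u$ are $O(b)$.

**Step 3: the deviation.** Split the record $v_{1:T}$ into its epochs $v^j$, with corresponding signals $\zeta^j$. Put $m_j=s_{j+1}$ for a finished epoch and $m_j=s_j$ for an unfinished one. By (10), $v^j$ and $\zeta^j$ are bounded by $O(m_j)$. Lemma 2(i), (6) and (7) give

$$\sum_{t\le T}r_t\le O(b^2)+\sum_j\big(\Psi_\theta[\zeta^j]+O(m_j^2)\big).$$

By (5), deleting the last sample of a finished epoch changes $\Psi_\theta[\zeta^j]$ by $O(m_j^2)$. On the remaining samples $\|e_t\|\le s_j$, so Lemma 3 bounds the form by $O(s_j^2)$. The total is $O(b^2)$.

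### Part (b)

Let $\pi$ achieve $\gamma$ with bounded signals.

**Step 1: condition (H).** Let $(x,w,0,0)$ be a nonzero motion of $\theta$ at frequency $\omega$. Let $(x^0,u^0)$ be the closed-loop trajectory of $\theta$ with zero initial state and zero disturbance. Add to it plus or minus the real or the imaginary part of $(x,w)e^{i\omega t}$.

The record is unchanged, so this gives four closed-loop trajectories with bounded disturbances. Their deviations sum to

$$4\sum_{t\le T}c(x_t^0,u_t^0)+2T\big(c(x,0)-\gamma\|w\|^2\big).$$

This sum is at most $o(T)$, so $c(x,0)\le\gamma\|w\|^2$. Detectability gives $w\ne0$. Hence (H) holds at every strictly larger level.

**Step 2: a strict margin.** Let $\Pi,\Psi$ refer to the level $\gamma+\epsilon$, and let $\Pi',\Psi'$ refer to $\gamma+\epsilon/2$. Choose $\lambda>0$ with $(1+\lambda)(\gamma+\epsilon/2)+\lambda\le\gamma+\epsilon$ for all $\theta$. Then

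$$c-(\gamma+\epsilon)\|w\|^2+\lambda(c+\|w\|^2)\le(1+\lambda)\big(c-(\gamma+\epsilon/2)\|w\|^2\big).$$

By item 3 of Assumption 2 and compactness, $c+\|w\|^2$ is at least a fixed positive multiple of $\|v\|^2$ on all motions. Fix $(\theta_0,\mu)$. Maximize over the motions with a given record, integrate over $\mu$, and use the invertibility of $Y$. This gives $\eta>0$ with

$$\Psi_\mu+2\eta I\le(1+\lambda)\Psi'_\mu. \tag{12}$$

**Step 3: the controller in the coordinates of $\theta_0$.** Given a sequence $e$, the equations (3) and $u_t=\pi_t(y_{1:t-1})$ determine $v$ and $a$. The map $e\mapsto a$ is strictly causal.

Suppose $\|e\|_\infty\le\beta$, and let $(\tilde x,w)=Z_{\theta_0}^\dagger(Le,e)$. These sequences are $O(\beta)$. With the matrices of $\theta_0$, they satisfy

$$\tilde x_{t+1}=A\tilde x_t+Ew_t-Le_t,\qquad C\tilde x_t+Fw_t=e_t .$$

So $x=\hat x+\tilde x$ is a closed-loop trajectory of $\theta_0$ with record $v$, whose initial state and disturbance are $O(\beta)$. Since $\pi$ keeps signals bounded, $v$ is bounded uniformly over these $e$. So is $a$, because $Y^{-1}$ is stable.

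Now take any $\theta$. By Lemma 2(ii), $v_{1:T}$ is also the record of a trajectory of $\theta$ with $\|x_1\|+\|w\|_\infty\le b'$, where $b'$ does not depend on $T$ or $e$. This too is a closed-loop trajectory of $\pi$, because $\pi$ sees only the record. Hence

$$\Pi'_\theta[v_{1:T}]\le R_T(\pi,\theta,b')+O(1).$$

The functions $\theta\mapsto T^{-1}\sup_e\Pi'_\theta[v_{1:T}]$ are continuous and bounded uniformly in $T$. Their upper limit is nonpositive at each $\theta$. The reverse Fatou lemma and (7) give

$$\sup_{\|e\|_\infty\le\beta}\Psi'_\mu[\zeta_{1:T}]\le o(T).$$

By (12), the map $e\mapsto a$ satisfies the hypothesis of Lemma 4. So if (P) fails at the level $\gamma+\epsilon$, then (F) holds. Thus $\gamma+\epsilon$ passes the test.

Finally, each of (H), (P) and (F) is preserved when $\gamma$ increases. Parts (a) and (b) therefore give (4). $\blacksquare$
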